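# A Short Proof of Strong Convergence of a Regularized Algorithm for the Proximal Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Cho, Kang, and Zhu proposed a regularized algorithm for the proximal split feasibility problem in Hilbert spaces. Their theorem states that, if the problem has a solution, every nonterminating run converges strongly to the solution nearest to the anchor, provided that the regularization parameters tend to zero and are not summable and that the self-adaptive stepsizes satisfy their condition. We give a short proof under the same hypotheses. It consists of one estimate for a single iteration and a lower bound for the objective function on a ball.

## 1. Introduction

In this paper, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear, and $\lambda>0$. The functions $f:\mathcal H_1\to\mathbb R\cup\{+\infty\}$ and $g:\mathcal H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex, and lower semicontinuous. Consider the problem

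$$
\min_{x\in\mathcal H_1}\{f(x)+g_\lambda(Ax)\},\qquad\text{where}\quad g_\lambda(y)=\min_{v\in\mathcal H_2}\Big\{g(v)+\frac1{2\lambda}\|y-v\|^2\Big\}. \tag{1}
$$

The minimum defining $g_\lambda(y)$ is attained at a unique point, denoted by $\operatorname{prox}_{\lambda g}y$, and $g_\lambda$ is convex and continuous [1, Chapter 12]. The *proximal split feasibility problem* asks for a point of the closed convex set

$$
\Gamma=\{x\in\mathcal H_1:\ x\in\operatorname{argmin}f,\ Ax\in\operatorname{argmin}g\}. \tag{2}
$$

When $\Gamma$ is nonempty, it is the solution set of (1). If $f$ and $g$ are indicator functions of closed convex sets, we recover the split feasibility problem of Censor and Elfving [2].

For that special case, López, Martín-Márquez, Wang, and Xu [3] gave stepsizes that can be computed without knowing $\|A\|$. Moudafi and Thakur [4] adapted the idea to (2) through the iteration

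$$
x_{n+1}=\operatorname{prox}_{\mu_n\lambda f}\big[x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\big]. \tag{3}
$$

They obtained weak convergence for $\Gamma\ne\emptyset$, using the stepsize (6) and condition (C3) below. Yao, Cho, Kang, and Zhu [5] added an anchor term of Halpern type to (3) and obtained strong convergence [5, Theorem 5]. Other strongly convergent variants appear in [6, 7].

The proof in [5] first bounds the iterates, and then distinguishes whether their distance to the expected limit is eventually monotone. In each case it shows that the residuals vanish, identifies weak cluster points, and applies the variational inequality of the projection. It relies on sequence lemmas of Xu [8] and Maingé [9].

Two ways of shortening such arguments are known. The monotonicity discussion can be moved into a stronger sequence lemma [10, 11]; see also [12, Lemma 3.1]. Alternatively, the residual can be included in the remainder term of Xu's lemma, whose upper limit is then estimated along a subsequence (cf. [13]). Both ways retain the boundedness step and the analysis of cluster points.

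Our purpose is to prove the theorem of [5] without these steps. We show that each late iteration gains a fixed multiple of the objective gap in (1), and that this gain outweighs the harmful part of the anchor term. The proof uses no preliminary bound on the iterates, no subsequence, no demiclosedness principle, and no sequence lemma. Weak compactness enters once, in a statement that does not involve the algorithm.

The closest earlier idea known to us is due to Cominetti, Peypouquet, and Sorin [14]. For the continuous steepest descent flow with Tikhonov regularization, they bound the effect of the regularization by a difference of squared distances to the anchor. We borrow this way of writing the anchor term, and our estimate (13) is a discrete counterpart of their differential inequality. What we add is the derivation of (13) for self-adaptive stepsizes, which have no prescribed upper bound, and a direct passage from (13) to convergence that does not use the Tikhonov trajectory.

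Section 2 records two textbook facts, with proofs. Section 3 states the algorithm and proves the theorem.

## 2. Lemmas

In both lemmas, $\mathcal H$ is a real Hilbert space and $\varphi:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous.

**Lemma 1.** *If $\varphi(w)=0$ and $p=\operatorname{prox}_\varphi y$, then $\varphi(p)\le\langle y-p,\,p-w\rangle$.*

*Proof.* The optimality condition for $p$ is $y-p\in\partial\varphi(p)$. Hence $0=\varphi(w)\ge\varphi(p)+\langle y-p,w-p\rangle$. ∎

**Lemma 2.** *If $\varphi>0$ on a bounded closed convex set $B$, then there is $\eta>0$ such that $\varphi\ge\eta$ on $B$.*

*Proof.* The sets $\{y\in B:\varphi(y)\le1/k\}$, $k\ge1$, are bounded, closed, and convex, hence weakly compact. They decrease and have empty intersection, so one of them is empty. ∎

## 3. Main Results

Let $f$, $g$, $A$, and $\lambda$ be as in Section 1. We first recall the method.

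**Algorithm 3** (see [5]).

*Step 1 (initialization).* Choose $x_0\in\mathcal H_1$, an anchor $u\in\mathcal H_1$, and a sequence $\{\alpha_n\}\subset[0,1]$.

*Step 2.* Given $x_n$, put $e_n=(I-\operatorname{prox}_{\lambda g})Ax_n$ and

$$
h_n=\tfrac12\|e_n\|^2,\qquad l_n=\tfrac12\|(I-\operatorname{prox}_{\mu_n\lambda f})x_n\|^2,\qquad \theta_n^2=\|A^*e_n\|^2+2l_n. \tag{4}
$$

If $\theta_n=0$, stop. Otherwise, set

$$
x_{n+1}=\operatorname{prox}_{\mu_n\lambda f}\big[\alpha_nu+(1-\alpha_n)x_n-\mu_nA^*e_n\big], \tag{5}
$$

where the stepsize $\mu_n>0$ satisfies

$$
\mu_n=\rho_n\,\frac{h_n+l_n}{\theta_n^2},\qquad 0<\rho_n<4. \tag{6}
$$

The numbers in (4) are the quantities $h(x_n)$, $l(x_n)$, and $\theta^2(x_n)=\|\nabla h(x_n)\|^2+\|\nabla l(x_n)\|^2$ of [5]. Since $l_n$ depends on $\mu_n$, relation (6) is implicit, and we allow any $\mu_n$ that satisfies it. As in [5], the convergence statement concerns an infinite sequence, that is, a run that does not stop.

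**Theorem 4** ([5, Theorem 5]). *Let $\Gamma\neq\emptyset$, and let $\{x_n\}$ be an infinite sequence generated by Algorithm 3 with*

- (C1) $\alpha_n\to0$;
- (C2) $\sum_{n=0}^\infty\alpha_n=\infty$;
- (C3) $\epsilon\le\rho_n\le\dfrac{4h_n}{h_n+l_n}-\epsilon$ *for all $n$ and some $\epsilon>0$.*

*Then $x_n\to\operatorname{proj}_\Gamma(u)$ in norm.*

*Proof.* Replacing $f,g,\lambda$ by $\lambda(f-\min f),\ \lambda(g-\min g),\ 1$ changes neither $\Gamma$ nor the algorithm. So assume that $\lambda=1$ and $\min f=\min g=0$. The objective $F=f+g_1\circ A$ of (1) is then convex, lower semicontinuous, and nonnegative, and it vanishes exactly on $\Gamma$. Let $z=\operatorname{proj}_\Gamma(u)$.

*The stepsize.* By (4), we have $\theta_n^2\le2(1+\|A\|^2)(h_n+l_n)$. By (6) and (C3), we have $\mu_n\theta_n^2=\rho_n(h_n+l_n)\le(4-\epsilon)h_n$. Therefore

$$
\mu_n\ge m,\qquad \mu_n\|A^*e_n\|^2\le2\kappa^2\|e_n\|^2, \tag{7}
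$$

where $m=\epsilon/(2+2\|A\|^2)>0$ and $\kappa=\sqrt{1-\epsilon/4}\in(0,1)$.

*One iteration.* Fix $n$ and omit the index. Write $p=x_{n+1}$ and $q=\operatorname{prox}_gAx=Ax-e$. Lemma 1, applied to $\mu f$ and to $g$, gives

$$
\begin{aligned}
\mu f(p)&\le\alpha\langle u-p,p-z\rangle+(1-\alpha)\langle x-p,p-z\rangle-\mu\langle A^*e,p-z\rangle,\\
g(q)&\le\langle e,q-Az\rangle=\langle A^*e,x-z\rangle-\|e\|^2.
\end{aligned} \tag{8}
$$

Put

$$
E=f(p)+g(q)+\|e\|^2,\qquad R=2\mu E+\|x-p\|^2. \tag{9}
$$

Multiply the two lines of (8) by $2$ and $2\mu$, respectively, and add them. Using the identity $2\langle a-p,p-z\rangle=\|a-z\|^2-\|a-p\|^2-\|p-z\|^2$ for $a=u$ and $a=x$, we get

$$
\begin{aligned}
\|p-z\|^2+R\le{}&(1-\alpha)\|x-z\|^2+\alpha\big(\|u-z\|^2-\|u-p\|^2\big)\\
&+\alpha\|x-p\|^2+2\mu\langle A^*e,x-p\rangle.
\end{aligned} \tag{10}
$$

By (7) and $\|e\|^2\le E$, the second line of (10) is at most

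$$
\alpha R+2\kappa\sqrt{2\mu E}\,\|x-p\|\le(\alpha+\kappa)R. \tag{11}
$$

Next, take $v=q$ in the definition of $g_1(Ap)$. Since $Ap-q=e-A(x-p)$,

$$
F(p)\le f(p)+g(q)+\tfrac12\|e-A(x-p)\|^2\le E+\|A\|^2\|x-p\|^2\le KR, \tag{12}
$$

where $K=\|A\|^2+1/(2m)$. By (C1), $1-\kappa-\alpha_n\ge(1-\kappa)/2$ for all large $n$. For these $n$, and with $c=(1-\kappa)/(2K)$, inequalities (10)–(12) yield

$$
\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\Big[\alpha_n\big(\|u-z\|^2-\|u-x_{n+1}\|^2\big)-cF(x_{n+1})\Big]. \tag{13}
$$

*The limit.* Let $\delta>0$, and consider the possibly empty ball

$$
B=\{y\in\mathcal H_1:\ \|u-y\|^2\le\|u-z\|^2-\delta\}.
$$

It does not meet $\Gamma$, because $z$ is the point of $\Gamma$ nearest to $u$. By Lemma 2, $F\ge\eta$ on $B$ for some $\eta>0$. By (C1), there is $N$ such that (13) holds and $\alpha_n\|u-z\|^2\le c\eta$ for all $n\ge N$.

For $n\ge N$, the square bracket in (13) is at most $\alpha_n\delta$. Indeed, it is nonpositive if $x_{n+1}\in B$, and otherwise the bound follows from the definition of $B$ and $F\ge0$. Consequently,

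$$
\|x_{n+1}-z\|^2-\delta\le(1-\alpha_n)\big(\|x_n-z\|^2-\delta\big)\le\dots\le\big(\|x_N-z\|^2-\delta\big)\prod_{k=N}^n(1-\alpha_k). \tag{14}
$$

The product is at most $\exp(-\sum_{k=N}^n\alpha_k)$, which tends to $0$ by (C2). Hence $\limsup_n\|x_n-z\|^2\le\delta$. Since $\delta>0$ is arbitrary, $x_n\to z$. ∎

**Remark 5.** The rule (6) and condition (C3) were used only to obtain (7). Thus, under $\Gamma\ne\emptyset$, (C1), and (C2), iteration (5) converges strongly to $\operatorname{proj}_\Gamma(u)$ for *any* stepsizes that satisfy (7) with some $m>0$ and $\kappa\in(0,1)$. An example is the rule of [3], completed at the points where it is undefined:

$$
\mu_n=\begin{cases}\rho_nh_n/\|A^*e_n\|^2,&A^*e_n\ne0,\\ 1,&A^*e_n=0,\end{cases}\qquad\epsilon\le\rho_n\le4-\epsilon. \tag{15}
$$

It satisfies (7) with the same $m$ and $\kappa$ as above. This rule is explicit and requires neither $l_n$ nor $\|A\|$.

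**Remark 6.** A run of Algorithm 3 that stops need not end at $\operatorname{proj}_\Gamma(u)$, since any starting point $x_0\in\Gamma$ gives $\theta_0=0$. This is why the theorem concerns infinite sequences. With (15) and no stopping test, iteration (5) is defined for all $n$, and the conclusion of Remark 5 holds for every starting point.
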